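# A Layer-Splitting Approach to Narrow and Short Layerings of Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a directed acyclic graph (DAG) has a layering that is both narrow and short, with dummy nodes counted in the width. Suppose that a sparse DAG, for instance a planar or bounded-degree one with unit widths, has a layering of width $W$ and another of height $H$ and area $A$. We prove that it has a layering of width $O(W\log\log H)$ and height $H+O(A\log H/W)$. The construction only splits and reorders layers. Among such constructions the product of the two bounds is optimal up to the factor $\log\log H$ in the worst case. For sparse DAGs with $n$ nodes we obtain an $O(\varepsilon^{-1}\log n\log\log n)$-approximation of the least width under a height bound, exceeding that bound by a factor of at most $1+\varepsilon$. The proof works for every nonnegative submodular cost. It therefore also extends Brent's scheduling theorem to bounded memory, for unit-time tasks on arbitrary DAGs.

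## 1 Introduction

A hierarchical drawing in the style of Sugiyama, Tagawa and Toda [16] begins with a layering of the graph. This choice largely fixes the size of the picture. The number of layers is its height. Its width is that of the fullest layer, which must hold its own nodes and a dummy node for each edge passing through it.

Taken separately, the criteria for a good layering are fairly well understood. Longest-path layering minimizes the height, and the method of Gansner et al. [8] minimizes the number of dummy nodes. Minimizing the width is NP-hard [4], but on sparse graphs it amounts, up to a constant factor, to finding a topological order of small cutwidth. Anand [1] recently gave an $O(\log n)$-approximation for the latter problem. Such an order, however, puts every node on a layer of its own. The Coffman–Graham algorithm [6] controls both dimensions but ignores dummy nodes.

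Healy and Nikolov [10] argued that width, height and edge span should be treated together, and solved the resulting problem by branch-and-cut. Heuristics that count dummy nodes followed [11, 15]. We know of no approximation guarantee for this combined problem, nor of a description of when its criteria conflict.

One conflict is evident. Call the sum of the widths of all layers the *area*. If every layering of height at most $H$ has area greater than $WH$, then none of them has width at most $W$. We show that on sparse DAGs this is the only conflict, up to logarithmic factors. Any short layering can be brought within a factor $O(\log\log H)$ of the minimum width, and the layers added are paid for by its area. On dense weighted DAGs this can fail by a polynomial factor.

The closest earlier results concern scheduling. Brent [5] showed that $n$ unit tasks of depth $T$ can be run on $p$ processors in $T+n/p$ steps. This is the case in which dummy nodes are free. Blumofe and Leiserson [3] and Blelloch, Gibbons and Matias [2] also bound the memory, but their bounds grow linearly with $p$. Eyraud-Dubois et al. [7] used an area argument to show that minimum time and minimum memory cannot both be approximated within constants. Corollary 3 is an approximate converse to arguments of that kind.

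Our proof borrows two devices. Uncrossing an order with a minimum cut comes from the theory of linked decompositions [17, 9]. Grouping cuts into $O(\log\log H)$ classes by cost follows the treatment of planar linear arrangement by Rao and Richa [13].

Section 2 defines the problem and states the main theorems, and Section 3 proves them in a submodular model. Section 4 gives applications and lower bounds. Section 5 lists what remains open.

## 2 The Layering Problem

Let $G=(V,E)$ be a DAG with $n$ nodes and no parallel edges. Let $w$ give each node and each edge a positive rational width, and write $w(X)$ for the total width of a set $X$. Inside asymptotic bounds, $\log x$ means $\log_2\max(x,2)$.

A *layering* is a partition $V_1,\dots,V_H$ of $V$ in which every edge goes from a layer of smaller index to one of larger index. (In [10] the layers are numbered in the opposite direction.) An edge $e$ from $V_i$ to $V_j$ has a dummy node of width $w(e)$ in each layer strictly between them.

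**Definition 1.** *The width of a layer is the total width of its nodes and dummy nodes. A layering has* height *$H$. Its* width *is the largest width of a layer, and its* area *is the sum of the widths of its layers. Its* span *is $\sum_e w(e)(j-i)$, where $e$ goes from $V_i$ to $V_j$. A* splitting *of a layering is a layering each of whose layers is contained in a layer of the first.*

With unit widths, the span is $|E|$ plus the number of dummy nodes. Deleting an empty layer increases none of these quantities.

An *ideal* is a set of nodes that contains all predecessors of its members. Let $c_E(I)$ be the total width of the edges leaving the ideal $I$. The *cutwidth* of a topological order is the largest value of $c_E$ on its prefixes. Our main theorem holds for every DAG.

**Theorem 1.** *Suppose we are given a layering of height $H$ and span $S$, and a topological order. Let $M$ be at least the cutwidth of the order and at least the width of every node. Put $B=S\log H+w(V)$. In polynomial time one can compute a splitting of the layering with*

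$$\text{width } O(M\log\log H),\qquad \text{height at most } H+O(B/M),\qquad \text{span } O(B\log\log H).$$

To compare $M$ with the minimum width of a layering we need a measure of sparsity.

**Definition 2.** *The* density *of $G$ is the least $d\ge1$ such that, for every $X\subseteq V$, the edges with both ends in $X$ have total width at most $d\,w(X)$.*

With unit widths, $d\le3$ for planar graphs, and $d$ is at most the maximum degree in any graph with an edge. By *sparse* we mean that $d$ is bounded.

**Lemma 1.** *If $G$ has density $d$, a layering of width $W$ and area $A$ has span at most $dA$. Listing its layers in order gives a topological order of cutwidth at most $4dW$.*

*Proof.* The span equals $A-w(V)+w(E)$, which is at most $dA$.

Let $F_t=V_1\cup\dots\cup V_t$. An edge leaving $F_t$ either has a dummy node in layer $t$ or $t+1$, or has both ends in $V_t\cup V_{t+1}$. Hence $c_E(F_t)\le2dW$. An edge leaving a prefix that lies between $F_{t-1}$ and $F_t$ also leaves one of these two sets. ∎

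Taking $M=4dW$ in Theorem 1 gives the result announced in the abstract.

**Theorem 2.** *Let $G$ have density $d$, a layering of width at most $W$, and a layering of height $H$ and area $A$. Then the second layering has a splitting of width $O(dW\log\log H)$ and height at most $H+O(A\log H/W)$.*

## 3 A Submodular Model of Layer Splitting

We begin with a case in which the construction is easy to see.

*Example 1.* Take $H$ disjoint paths of $H$ nodes each. Give the middle node of each path width 1, and all other nodes and all edges width $1/H$. Side by side, the paths have height $H$ and width $H$. One after another, they have width 1 and height $H^2$. Now start from the first layering and spread only its middle layer over $H$ layers. The result has height $2H-1$ and width below 2.

In general the wide part is a long run of layers. We can cut it at a prefix of the narrow order and draw the two parts one after the other, which divides the area but duplicates the layers. We can then cut each part at those of its layers that have become cheap, and repeat. The difficulty is that the edges crossing these cuts accumulate during the recursion.

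### 3.1 Chains and Tasks

Ideals are closed under union and intersection. For ideals $P$ and $Q$, let $[P,Q]$ be the set of ideals $I$ with $P\subseteq I\subseteq Q$. A cost function $c$ on such an interval is *submodular* if

$$c(I\cap J)+c(I\cup J)\le c(I)+c(J)$$

for all $I$ and $J$. To *clip* $I$ to $[P,Q]$ is to replace it by $P\cup(I\cap Q)$. If $c$ is nonnegative and submodular, then

$$c\bigl(P\cup(I\cap Q)\bigr)\le c(P)+c(I)+c(Q). \tag{1}$$

A *chain* in $[P,Q]$ is a sequence $Z_1\subseteq\dots\subseteq Z_T$ in this interval. It may be empty and may have repetitions. Its *steps* are $Z_1\setminus P,\ Z_2\setminus Z_1,\dots,\ Q\setminus Z_T$. A chain is *full* if each step is a single node. One chain *splits* another if each step of the first lies inside a step of the second.

Fix $H\ge1$ and put

$$L=\lceil\ln(100H)\rceil,\qquad q=\lceil\log_2(200L)\rceil,\qquad D=1600q.$$

Thus $L=O(\log H)$, $D=O(\log\log H)$ and $D\ge16000$.

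**Theorem 3.** *Let $c$ be a nonnegative submodular function on $[\emptyset,V]$ with $c(\emptyset)=c(V)=0$. Suppose that all members of some full chain cost at most $M$, where $M>0$. Let $F_1,\dots,F_{H-1}$ be a chain of total cost $S$. Then it is split by a chain whose members all cost at most $(2D+2)M$. This chain consists of those $F_t$ that cost at most $M$ and at most $(L+2)S/M$ further members.*

The proof is a recursion on *tasks*. A task consists of:

- an interval $[\bot,\top]$ with a nonnegative submodular cost $c$ satisfying $c(\bot)=c(\top)=0$;
- a number $s\ge0$ and a full chain in the interval, the *slow chain*, whose members cost at most $s$;
- a chain $F_1,\dots,F_m$ in the interval, the *fast chain*, with $m\le H$;
- a number $\rho>0$.

Put $a=\sum_t c(F_t)$ and $z=a/\rho$. With $R=100H$, define

$$\psi(z)=\ln\frac{1+z}{1+z/R},\qquad g(z)=z\,\psi(z),\qquad \Phi=2m+g(z).$$

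A *solution* of the task is a chain in $[\bot,\top]$ that splits the fast chain and has at most $\Phi$ members, each of cost at most $D(s+\rho)$.

We shall show that every task has a solution. If $m=0$, or if $\top\setminus\bot$ has at most one node, the empty chain is a solution and we call the task *trivial*. Any other task will be divided into subtasks. The division follows the slow chain if $z\ge100m$, and the fast chain otherwise.

**Lemma 2.** *On $[0,\infty)$ the function $g$ is increasing and superadditive, with $g(z)\le Lz$ and $g'(z)\le L+1$. Suppose further that $1\le m\le H$ and $z\ge100m$. If $0\le z_i\le3z/4$ for all $i$ and $\sum z_i\le z$, then $\sum g(z_i)\le g(z)-10m$.*

*Proof.* We have $0\le\psi\le L$, and the derivative

$$\psi'(z)=\frac{R-1}{(1+z)(R+z)}$$

is positive, decreasing and at most $1/(1+z)$. This gives the first sentence.

For the rest, $\sum g(z_i)\le z\,\psi(3z/4)$. Since $z$ and $R$ are both at least $100m$,

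$$z\bigl(\psi(z)-\psi(3z/4)\bigr)\ge\frac{z^2\psi'(z)}4=\frac14\cdot\frac z{1+z}\cdot\frac{R-1}R\cdot\frac{zR}{z+R}\ge\frac{0.99^2\cdot50m}4>10m.\qquad∎$$

### 3.2 Division Along the Slow Chain

For $P\subseteq Q$ in $[\bot,\top]$, let $a(P,Q)$ be the total cost of the fast chain after clipping it to $[P,Q]$. Thus $a(\bot,\top)=a$. If $P\subseteq K\subseteq Q$, submodularity applied to $K$ and each clipped member gives

$$a(P,K)+a(K,Q)\le a(P,Q)+m\,c(K). \tag{2}$$

In this subsection we count $\bot$ and $\top$ as lying on the slow chain. We write $P^+$ for the successor of $P$ on that chain and $Q^-$ for the predecessor of $Q$. The interval $[P^+,Q^-]$ is empty if $Q=P^+$.

A cut of cost $\delta$ can add $m\delta$ to the total in (2). The next lemma makes up for this. It finds a large interval throughout which the cost is at least $\delta$, so that $\delta$ can be subtracted there.

**Lemma 3.** *In a nontrivial task we can replace the slow chain, without increasing $s$, and find $P\subsetneq Q$ on it and $\delta\in[0,\rho]$ such that:*

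1. *$c(P)\le\delta$, $c(Q)\le\delta$ and $a(P,Q)\ge a/2$;*
2. *every ideal in $[P^+,Q^-]$ costs at least $\delta$;*
3. *if $\delta<\rho$, some $K$ on the slow chain strictly between $P$ and $Q$ has $c(K)=\delta$, $a(P,K)\le a/2$ and $a(K,Q)\le a/2$.*

*Proof.* Start with $P=\bot$ and $Q=\top$. We maintain three properties: $a(P,Q)\ge a/2$; both $P$ and $Q$ cost at most $\rho$; and no ideal in $[P^+,Q^-]$ is cheaper than $P$ or than $Q$.

*Step 1.* If $Q=P^+$, stop with $\delta=\rho$.

*Step 2.* Let $K$ minimize $c$ on $[P^+,Q^-]$, and let $J$ run through the part of the slow chain from $P^+$ to $Q^-$. Replace this part by all the sets $J\cap K$ followed by all the sets $J\cup K$, and delete repetitions. The new part runs from $P^+$ through $K$ to $Q^-$, one node at a time.

Both $J\cap K$ and $J\cup K$ lie in $[P^+,Q^-]$, so each costs at least $c(K)$. By submodularity each therefore costs at most $c(J)\le s$.

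*Step 3.* If $c(K)\ge\rho$, stop with $\delta=\rho$. Otherwise, if $a(P,K)$ and $a(K,Q)$ are both at most $a/2$, stop with $\delta=c(K)$. In the remaining case, replace $(P,Q)$ by one of $(P,K)$ and $(K,Q)$ whose value exceeds $a/2$, and return to Step 1.

The new interval $[P^+,Q^-]$ lies inside the old one, where $K$ was cheapest, so the three properties persist. The set $Q\setminus P$ shrinks in every round, so the process stops. At each stopping point the three properties give the conclusions. ∎

**Lemma 4.** *A nontrivial task with $z\ge100m$ has subtasks with potentials $\Phi_i$ such that $3+\sum\Phi_i\le\Phi-1$. Their solutions, together with at most three further ideals, give a solution of the task.*

*Proof.* Apply Lemma 3. The *outer pieces* are $[\bot,P]$ and $[Q,\top]$. The *inner pieces* are $[P,K]$ and $[K,Q]$ if $\delta<\rho$. If $\delta=\rho$, the only inner piece is $[P,Q]$. We omit any piece whose ends differ by at most one node, since it needs no further division.

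*The subtasks.* Each remaining piece receives its part of the slow chain and the clipped fast chain, which again has $m$ members. An outer piece keeps $c$, $s$ and $\rho$.

On an inner piece, let $u$ be the first and $v$ the last node added by the slow chain. Using brackets for indicators, define

$$c'(I)=c(I)-\delta+\delta\,[u\notin I]+\delta\,[v\in I].$$

This function is submodular. It is nonnegative, because an ideal of the piece that contains $u$ but not $v$ lies in $[P^+,Q^-]$. Also $c-\delta\le c'\le c+\delta$, and $c'=c-\delta$ on the slow chain strictly inside the piece. The inner piece receives the cost $c'$ and the parameters $s-\delta$ and $\rho+\delta/2$.

Finally, in every piece we lower the cost of the two ends to zero. This preserves submodularity, since an end is comparable with every ideal of the piece.

*The potentials.* Let $b=a(P,Q)\ge a/2$, and let $z_i$ be the values of $z$ in the subtasks. By (2),

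$$a(\bot,P)+a(Q,\top)\le a-b+2m\delta.$$

In particular $b\le a+2m\delta$. By (2) and $c'\le c+\delta$, the fast chains of the inner pieces have total new cost at most $b+3m\delta$. Since $\rho+\delta/2\le3\rho/2$,

$$\sum z_i\le\frac{a-b+2m\delta}\rho+\frac{b+3m\delta}{\rho+\delta/2}\le z+\frac\delta\rho\Bigl(5m-\frac b{3\rho}\Bigr)\le z+\frac\delta\rho\Bigl(5m-\frac z6\Bigr)\le z.$$

An outer piece has $z_i\le z/2+2m$. An inner piece has $z_i\le z/2+m$ if $\delta<\rho$, and $z_i\le\frac23(z+3m)$ if $\delta=\rho$. All these bounds are below $3z/4$. There are at most four pieces, so Lemma 2 gives

$$3+\sum\Phi_i\le3+8m+g(z)-10m\le\Phi-m\le\Phi-1.$$

*The solution.* Concatenate the solutions of the pieces, inserting $P$, $Q$ and, if it is used, $K$. The result splits the fast chain and has at most $\Phi$ members.

The ends of the pieces have original cost at most $s$. Any other member from an outer piece costs at most $D(s+\rho)$. Any other member from an inner piece has original cost at most

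$$D(s-\delta+\rho+\delta/2)+\delta\le D(s+\rho).\qquad∎$$

### 3.3 Division Along the Fast Chain

When $z<100m$, many members of the fast chain are cheap. We keep the cheap ones and pay for them by lowering $\rho$. Either the payment is negligible, or the kept members carry enough of $a$ to make up for it.

**Lemma 5.** *A nontrivial task with $z<100m$ has subtasks with potentials $\Phi_i$, and a number $k$, such that $k+\sum\Phi_i\le\Phi-1/5$. Their clipped solutions, together with $k$ members of the fast chain, give a solution of the task.*

*Proof.* Since $a<100m\rho$, more than $m/2$ members of the fast chain cost at most $200\rho$. Choose a threshold $\theta\le200\rho$ as follows.

*Case A.* If at least $m/4$ members cost at most $\rho/L$, let $\theta=\rho/L$.

*Case B.* Otherwise more than $m/4$ members have cost in $(\rho/L,200\rho]$. This range is covered by the $q$ intervals $(\theta/2,\theta]$ with $\theta=200\rho/2^i$ and $0\le i<q$. Choose $\theta$ so that at least $m/(4q)$ members have cost in $(\theta/2,\theta]$.

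*The subtasks.* Keep the $k\ge1$ members of cost at most $\theta$. The others form maximal runs of consecutive members. Each run is the fast chain of one subtask. This subtask has the same interval, cost, slow chain and $s$ as the original task, and the parameter

$$\rho'=(1-x)\rho,\qquad\text{where } x=\frac{2\theta}{D\rho}\le\frac12.$$

*The potentials.* Let $a'$ be the total cost of the runs and put $z'=a'/\rho'$. By superadditivity,

$$k+\sum\Phi_i\le2m-k+g(z').$$

In Case A we have $x=2/(DL)$ and $z'\le z+2xz$. Therefore

$$g(z')-g(z)\le2(L+1)xz\le\frac{800m}D\le\frac m{20}.$$

As $k\ge m/4$, we get $k+\sum\Phi_i\le\Phi-m/5$.

In Case B,

$$a-a'\ge\frac{\theta m}{8q}\ge\frac{\theta a}{800q\rho}=xa.$$

Hence $z'\le z$ and $k+\sum\Phi_i\le\Phi-k$.

*The solution.* For each run, let $P$ and $Q$ be the kept members immediately before and after it, using $\bot$ or $\top$ where there is none. Clip the solution for the run to $[P,Q]$.

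Regard the run as a chain in $[\bot,\top]$. Its steps, intersected with $Q\setminus P$, are steps of the original fast chain. So the clipped solutions and the kept members together split that chain, and there are at most $\Phi$ of them. By (1), a clipped member costs at most $D(s+\rho')+2\theta=D(s+\rho)$. A kept member costs at most $200\rho\le D(s+\rho)$. ∎

### 3.4 Assembling the Layering

Every subtask in Lemmas 4 and 5 has potential at most $\Phi-1/5$. By induction on $\lfloor5\Phi\rfloor$, every task has a solution. Each division also lowers the sum of the potentials by at least $1/5$, so the recursion makes at most $5\Phi$ divisions.

*Proof of Theorem 3.* Keep the $F_t$ of cost at most $M$. There are at most $S/M$ others. Make each maximal run of them the fast chain of a task on $[\emptyset,V]$ with $s=\rho=M$. Since $g(z)\le Lz$, the potentials sum to at most $(L+2)S/M$.

Solve these tasks and clip each solution between the neighbouring kept members, as in Lemma 5. By (1), all costs are at most $2DM+2M$. ∎

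It remains to limit the total width of the nodes in a step.

**Lemma 6.** *In the setting of Theorem 3, let $p>0$. By adding at most $w(V)/p$ members of cost $O(DM)$ to the resulting chain, we can make the nodes of every step have total width less than $p+\max_v w(v)$.*

*Proof.* List the nodes of each step in the order of the full chain. Cut the list whenever the width accumulated since the last cut reaches $p$. Each new member is a member of the full chain clipped to the ends of the step, so (1) bounds its cost. ∎

*Proof of Theorem 1.* The function $c_E$ is nonnegative. It is submodular because $c_E(I)$ is the sum, over $v\in I$, of the outgoing minus the incoming edge width at $v$. The sets $F_t=V_1\cup\dots\cup V_t$ have total cost $S$, since an edge from $V_i$ to $V_j$ leaves exactly $j-i$ of them.

Apply Theorem 3, then Lemma 6 with $p=M$, and take the nonempty steps as layers. No edge points backwards, because the members of the chain are ideals. No edge lies within a step, because each step lies in an original layer. So we have a splitting.

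The nodes of a layer have total width below $2M$. Its dummy nodes belong to edges leaving the preceding ideal, so they have total width $O(DM)$. Apart from the kept $F_t$, the chain has $O(B/M)$ members. The height is therefore at most $H+O(B/M)$, and the span is at most $S+O(B/M)\cdot O(DM)$.

For the running time, note that the edges leaving any one node have total width at most $M$. Hence $S/M\le nH$, and the number of divisions is polynomial. Each division performs at most $n$ minimizations in Step 2 of Lemma 3. These avoid the ends of the current interval, and away from those ends the cost is a constant plus a sum of node weights. Each minimization is thus a minimum-weight closure problem, solvable by one minimum cut [12]. Each division multiplies the common denominator of the numbers in use by a polynomially bounded integer, so their lengths remain polynomial. The function $g$ is needed only in the analysis. ∎

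## 4 Applications and Lower Bounds

### 4.1 Approximating the Layering Problem

We use the following result of Anand [1, Theorem 6.1]. Given a DAG with $n$ nodes and unit edge widths, one can compute in polynomial time a topological order whose cutwidth is $O(\log n)$ times the minimum.

This extends to weighted edges. Let $\tau$ be the largest edge width divided by $|E|$, and replace each edge $e$ by $\lceil w(e)/\tau\rceil$ paths of length two. An order of the new graph induces an order of $G$ whose cutwidth is at most $\tau$ times as large. Conversely, extend an order of $G$ of cutwidth $C$ by placing each middle node directly after its tail. The new cutwidth is at most $C/\tau+|E|$, which is at most $2C/\tau$ because $C$ is at least the largest edge width.

**Theorem 4.** *Let $G$ have density $d$, and let $0<\varepsilon\le1$. Let $H\le n$ be such that $G$ has a layering of height at most $H$. Let $W_H$ be the least width and $S_H$ the least span among such layerings. In polynomial time one can compute a layering with*

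- *height at most $(1+\varepsilon)H$;*
- *width $O\bigl(d\,(\log n+\varepsilon^{-1}\log H)\log\log H\bigr)\cdot W_H$;*
- *span $O\bigl((S_H\log H+w(V))\log\log H\bigr)$.*

*Proof.* Compute a layering of height at most $H$ and span $S_H$. As in [8], this is a linear program with difference constraints and has an integral optimum. By Lemma 1, $S_H\le dHW_H$. Also $w(V)\le HW_H$. Hence $B=S_H\log H+w(V)$ is $O(dHW_H\log H)$.

By Lemma 1 and Anand's algorithm, we can compute an order of cutwidth $O(d\log n)\,W_H$. Let $M$ be the maximum of this cutwidth, the largest node width, and $C_0B/(\varepsilon H)$, where $C_0$ is the constant in the height bound of Theorem 1. Now apply that theorem. ∎

With unit widths and no isolated nodes we have $w(V)\le2S_H$. On sparse DAGs of this kind, and for fixed $\varepsilon$, both the width and the span are then within $O(\log n\log\log n)$ of their optima. The width ratio exceeds by only $O(\log\log n)$ the best ratio we know for cutwidth, where there is no height bound.

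For objectives that combine the two dimensions, no constraint has to be relaxed. Run Theorem 4 with $\varepsilon=1$ for every feasible $H\le n$ and keep the best result.

**Corollary 1.** *On DAGs of density $d$, the following can be minimized within a factor $O(d\log n\log\log n)$ in polynomial time: the product of width and height, and $\max(\text{width}/X,\ \text{height}/Y)$ for a given $X\times Y$ window.*

### 4.2 The Linear Relaxation

The model *WHS-Layering* of [10] has a variable $x_{vk}$ for placing node $v$ in layer $k$. Its assignment constraints put each node in one layer, its direction constraints orient the edges, and its capacity constraints bound each layer's width by $W$. The next result limits how far its linear relaxation can be from an actual layering.

**Corollary 2.** *Let $G$ have density $d$ and a layering of width at most $W$, of any height. If the linear relaxation of WHS-Layering is feasible for $W$ and $H$, then $G$ has a layering of width $O(dW\log\log H)$ and height $O(H\log H)$.*

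*Proof.* We use the layer numbering of [10]. Let $X_v(k)=\sum_{i\le k}x_{vi}$. The direction constraints give $X_u(k)\le X_v(k-1)$ for every edge $(u,v)$ and every $k$.

Choose $\xi$ uniformly in $(0,1]$ and put each node $v$ in the first layer $k$ with $X_v(k)\ge\xi$. This is a layering, and $v$ lands in layer $k$ with probability $x_{vk}$. The capacity constraints are linear, so each layer has expected width at most $W$. Some outcome therefore has area at most $WH$, and Theorem 2 applies. ∎

### 4.3 Scheduling with Bounded Memory

Regard the nodes as unit-time jobs. Job $v$ produces a value of size $w(v)$, which is stored until all successors of $v$ have run. Jobs are not repeated, and memory is measured between steps. Once an ideal $I$ has been executed, the memory in use is

$$\mu(I)=\sum_{v\text{ not a sink}}w(v)\bigl([v\in I]-[\text{all successors of }v\text{ lie in }I]\bigr).$$

The indicator that $I$ contains a fixed set is supermodular. So $\mu$ is submodular, as well as nonnegative and zero at $\emptyset$ and $V$. Apply Theorem 3 to $\mu$, and then Lemma 6 with every node counted as having width 1. This gives the following, with no assumption on density.

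**Corollary 3.** *Suppose that $n$ unit-time jobs have a sequential schedule of peak memory at most $M$, where $M>0$. Suppose they also have a schedule on unboundedly many processors with $T$ steps, whose memory summed over all steps is $A$. Then for every integer $p\ge1$ they have a schedule on $p$ processors with peak memory $O(M\log\log T)$ and at most*

$$T+\frac np+O\Bigl(\frac{A\log T}M\Bigr)$$

*steps.*

### 4.4 Lower Bounds

Both constructions below use non-unit widths. The first shows that a splitting cannot avoid the factor $\log H$. Its counting follows the echelon-stock bounds of lot sizing [14]. Let $\eta_H=1+\frac12+\dots+\frac1H$.

**Theorem 5.** *For all $N,H\ge1$ there is a DAG of density 1 that has a layering of width 1, and a layering of height $H$ and area $A=N\eta_H$, such that every splitting of the latter satisfies*

$$\text{width}\times\text{height}\ \ge\ A\,\eta_H/4.$$

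*Proof.* Take $N$ disjoint paths, and number the nodes of each $H,H-1,\dots,1$ from source to sink. Give node $r$ and the edge entering it width $1/r$. Charging each edge to its head shows that the density is 1. Placed one after another, the paths have width 1. Placed side by side, they have height $H$ and area $N\eta_H$.

Consider a splitting of the second layering, of width $W'$. Each of its layers contains nodes of one number only. Let $T_r$ be the number of layers holding nodes numbered $r$.

Call a path *$r$-open at layer $t$* if its node $r$ is in a layer at most $t$ and its sink is in a layer at least $t$. If $r_0$ is the least such $r$, the path contributes at least

$$\frac1{r_0}\ge\sum_{r=r_0}^H\frac1{r(r+1)}$$

to the width of layer $t$. So the width of that layer is at least $\sum_r n_r(t)/(r(r+1))$, where $n_r(t)$ counts the paths that are $r$-open at $t$.

Let $t_j$ be the layer of the sink of path $j$. If the nodes numbered $r$ on paths $i$ and $j$ share a layer and $t_i\ge t_j$, then path $i$ is $r$-open at $t_j$. A layer with $b$ nodes numbered $r$ yields at least $b^2/2$ such ordered pairs $(i,j)$. Therefore $\sum_j n_r(t_j)\ge N^2/(2T_r)$.

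Averaging the widths of the layers $t_1,\dots,t_N$ gives

$$W'\ge\frac N4\sum_r\frac1{r^2T_r}.$$

By the Cauchy–Schwarz inequality, $W'\sum_rT_r\ge N\eta_H^2/4$. ∎

For $N\ge H$, Theorem 2 with $W=1$ gives a splitting of these graphs whose width times height is $O(A\log H\log\log H)$. The two bounds differ by a factor $O(\log\log H)$.

The second construction applies to all layerings. It shows that the density cannot be dropped from Theorem 2.

**Theorem 6.** *For every integer $k\ge2$ there is a DAG with a layering of width at most 2, and a layering of height $H=k^3$ and area $3H$, in which every layering of width less than $k$ has height greater than $k(H-1)$.*

*Proof.* Take $k^2$ disjoint copies of the following graph, whose nodes all have width $1/k^2$. It has two paths $u_1,\dots,u_H$ and $v_1,\dots,v_H$ with edges of width $k$. It also has an edge $(v_1,u_3)$ of width $k$, and edges $(u_i,v_{i+1})$ of width 1 for $i<H$.

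Put $u_i$ and $v_i$ in layer $i$ in all copies. The nodes contribute $2H$ to the area. Each copy has one dummy node, of width $k$, so the area is $3H$.

Alternatively, put $u_i$ in layer $i$ and $v_i$ in layer $i+1$. A copy then has $H-1$ dummy nodes of width 1, all in different layers. Placing the copies one after another gives width at most 2.

In a layering of width less than $k$, no edge of width $k$ has a dummy node. This forces every copy into the second position, up to a shift. The area then exceeds $k^2(H-1)$, so the height exceeds $k(H-1)$. ∎

## 5 Conclusions

On sparse DAGs, two quantities determine up to logarithmic factors whether a layering fits into a given rectangle. One is the minimum width with no height bound. The other is the minimum area under the height bound, which a linear program computes. Layerings that are good for these two quantities can be merged using minimum cuts. The same holds for time and memory when scheduling unit-time jobs on any DAG.

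Theorem 5 concerns splittings only. We have not determined how much of the factor $\log H$ is needed when nodes from different layers may be brought together, nor whether the factor $\log\log H$ in the width is needed. Our algorithm exceeds the height bound by a factor of up to $1+\varepsilon$, and its guarantee weakens as the density grows. Its constants were chosen to keep the proofs short, and we have not tested it in practice.

## References

1. A. Anand. Greedy region growing: Improved approximations for cutwidth, pathwidth, flow-expander decomposition, and more. arXiv:2610.17237, 2026.
2. G. E. Blelloch, P. B. Gibbons, and Y. Matias. Provably efficient scheduling for languages with fine-grained parallelism. *Journal of the ACM*, 46(2):281–321, 1999.
3. R. D. Blumofe and C. E. Leiserson. Space-efficient scheduling of multithreaded computations. *SIAM Journal on Computing*, 27(1):202–229, 1998.
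4. J. Branke, S. Leppert, M. Middendorf, and P. Eades. Width-restricted layering of acyclic digraphs with consideration of dummy nodes. *Information Processing Letters*, 81(2):59–63, 2002.
5. R. P. Brent. The parallel evaluation of general arithmetic expressions. *Journal of the ACM*, 21(2):201–206, 1974.
6. E. G. Coffman and R. L. Graham. Optimal scheduling for two-processor systems. *Acta Informatica*, 1:200–213, 1972.
7. L. Eyraud-Dubois, L. Marchal, O. Sinnen, and F. Vivien. Parallel scheduling of task trees with limited memory. Inria Research Report 8606, arXiv:1410.0329, 2014.
8. E. R. Gansner, E. Koutsofios, S. C. North, and K.-P. Vo. A technique for drawing directed graphs. *IEEE Transactions on Software Engineering*, 19(3):214–230, 1993.
9. A. C. Giannopoulou, M. Pilipczuk, J.-F. Raymond, D. M. Thilikos, and M. Wrochna. Cutwidth: Obstructions and algorithmic aspects. *Algorithmica*, 81:557–588, 2019.
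10. P. Healy and N. S. Nikolov. A branch-and-cut approach to the directed acyclic graph layering problem. In *Graph Drawing (GD 2002)*, volume 2528 of *LNCS*, pages 98–109. Springer, 2002.
11. N. S. Nikolov, A. Tarassov, and J. Branke. In search for efficient heuristics for minimum-width graph layering with consideration of dummy nodes. *ACM Journal of Experimental Algorithmics*, 10, 2005.
12. J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. *Management Science*, 22(11):1268–1272, 1976.
13. S. Rao and A. W. Richa. New approximation techniques for some linear ordering problems. *SIAM Journal on Computing*, 34(2):388–404, 2005.
14. R. Roundy. A 98%-effective lot-sizing rule for a multi-product, multi-stage production/inventory system. *Mathematics of Operations Research*, 11(4):699–727, 1986.
15. U. Rüegg, M. Adolf, M. Cyruk, A. M. Flohr, and R. von Hanxleden. Minimum-width graph layering revisited. Report 1701, Department of Computer Science, Kiel University, 2017.
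16. K. Sugiyama, S. Tagawa, and M. Toda. Methods for visual understanding of hierarchical system structures. *IEEE Transactions on Systems, Man, and Cybernetics*, 11(2):109–125, 1981.
17. R. Thomas. A Menger-like property of tree-width: The finite case. *Journal of Combinatorial Theory, Series B*, 48(1):67–76, 1990.
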